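\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\Par}{\operatorname{Par}}
\newcommand{\Bit}{\operatorname{Bit}}
\newcommand{\Ev}{\operatorname{Ev}}
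\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\KL}{\operatorname{KL}}

\title{\bfseries Shannon capacity determines when residual neural networks overcome the curse of dimensionality for semilinear heat equations with arbitrary bounded data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Known proofs that neural networks overcome the curse of dimensionality for semilinear heat equations assume that networks approximate the initial value efficiently. We determine the price of dropping this assumption, for globally Lipschitz, gradient-independent nonlinearities and the uniform error at time $T$ on a compact set $K\subseteq\R^d$. Let $C$ be the Shannon capacity of the Gaussian channel with inputs in $K$ and noise variance $T$, and let $\alpha>1$ and $\beta>2$ satisfy $1/\alpha+1/\beta<1$. For every measurable initial value bounded by one, accuracy $\eps$ is reached by a ReLU residual network described by $d^3e^{\alpha C}\eps^{-\beta}$ bits, up to a constant and to logarithmic factors in $d$ and the radius of $K$. Conversely, for every such nonlinearity and all small $\eps$, the worst case requires $e^{C-O(\sqrt{1+C})}$ bits. The range of exponents is optimal up to its boundary, already for the linear equation. Hence, on sets of polynomially bounded radius, the curse is overcome for all such initial values if and only if $C=O(\log d)$. On the unit cube we obtain the exact exponential growth rate, whose base for $T=1$ is below $1.12$. The networks represent a multilevel Picard estimator whose sample points do not depend on the point of evaluation.
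\end{abstract}

\section{Introduction}

\subsection{The problem and the main result}

Let $T\in(0,\infty)$ and let $f\colon\R\to\R$ be globally Lipschitz continuous. We consider the semilinear heat equation
\begin{equation}\label{eq:pde}
 \partial_tu=\tfrac12\Delta u+f(u)\quad\text{on }(0,T]\times\R^d,\qquad u(0,\cdot)=g.
\end{equation}
Mukhammadiev \& Salimova~\cite{MS} recently proved that residual neural networks (ResNets) approximate $u(T,\cdot)$ in $L^2([0,1]^d)$ to accuracy $\eps$ with a number of parameters polynomial in $d$ and $\eps^{-1}$, provided that the data have network approximations of polynomial size. They verify this hypothesis for a class of ridge sums, and they note that some restriction on $g$ is needed in general.

A theorem of this kind says that the equation preserves network structure which is present at time zero. It leaves open how much structure the equation creates by itself. We therefore assume only that $g$ is measurable with $\abs g\le1$, and we ask how large a network must be to approximate $u(T,\cdot)$ uniformly on a compact set $K\subseteq\R^d$. The usual gradient estimate does not help here, because Lipschitz functions suffer from the curse of dimensionality even on the unit ball.

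The answer is a single number which does not depend on $f$. Let $W$ be a standard Brownian motion in $\R^d$, and let
\begin{equation}\label{eq:cap}
 C=\Capa_T(K):=\sup\big\{I(X;X+W_T):X\text{ takes values in $K$ and is independent of }W\big\},
\end{equation}
where $I$ denotes mutual information in natural units. This is the Shannon capacity of the Gaussian channel with input set $K$. Let $\Bit(K,\eps)$ be the size of the ReLU ResNets needed in the worst case over $g$, measured as the number of parameters times their binary precision. Our main result, Theorem~\ref{thm:main}, shows that for all sufficiently small $\eps$
\begin{equation}\label{eq:intro}
 \exp\big(C-c\sqrt{1+C}\big)\le\Bit(K,\eps)\le c\,d^3\log^{12}(2+d+R)\;e^{\alpha C}\,\eps^{-\beta}.
\end{equation}
Here $R=\max_{x\in K}\norm x$, the exponents $\alpha>1$ and $\beta>2$ are arbitrary subject to $1/\alpha+1/\beta<1$, and neither $c$ nor the threshold for $\eps$ depends on $d$ or $K$. Since $\alpha$ may be arbitrarily close to one, the two bounds have the same exponential order in $C$. For $f=0$, no pair $(\alpha,\beta)$ outside the closure of the stated region is possible.

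The networks are assembled from point values of $g$, and the number of point values needed by the best randomized algorithm obeys the same law. The upper bound also holds for the number of real parameters with any of the sigmoidal activations of~\cite{MS}. Section~\ref{sec:cons} draws three consequences.
\begin{itemize}
\item On sets $K_d\subseteq\R^d$ of polynomially bounded radius, ReLU, logistic, and $\tanh$ ResNets overcome the curse of dimensionality for all $\abs g\le1$ if and only if $\Capa_T(K_d)=O(\log d)$. For Euclidean balls the critical radius is of order $\sqrt{\log d}$.
\item On $[0,1]^d$ and at a fixed small accuracy, the worst-case size is $\exp(d\Capa_T([0,1])+o(d))$ for every $f$. For $T=1$ the base of this exponential is below $1.12$.
\item For the Allen--Cahn equation on $[0,1]^d$, accuracy $1/10$, and large $d$, the logarithm of the worst-case size is of order $d/T+\sqrt d$, uniformly in $T\ge1$.
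\end{itemize}
Our lower bounds concern the uniform norm and worst-case data. They make no assertion about $L^2$-errors, and they are compatible with the polynomial bounds of~\cite{MS} for structured data on the cube.

\subsection{Rigorous approximation results for high-dimensional PDEs}

Multilevel Picard (MLP) approximations are due to E et al.~\cite{EHJK} and Hutzenthaler et al.~\cite{HJKNW}. Hutzenthaler et al.~\cite{HJKN} obtained polynomial bounds for ReLU networks and~\eqref{eq:pde} by representing one MLP sample as a network. This approach now covers variable coefficients~\cite{CHW} and space--time errors~\cite{AJKP}, and it has been adapted to finite expressions~\cite{LY}. Uniform error bounds for the linear heat equation are proved by Gonon et al.~\cite{GGJKS}. For ResNets, the linear case is treated by Baggenstos \& Salimova~\cite{BS}, equation~\eqref{eq:pde} in~\cite{MS}, and gradient-dependent nonlinearities by Neufeld \& Nguyen~\cite{NN}.

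All these approximation theorems assume that the data are approximable, as does the regularity theory of E \& Wojtowytsch~\cite{EW} for Barron data. In the MLP approach the reason is easy to see. The estimator evaluates $g$ at shifts of the input $x$, so the network has to contain copies of $g$.

Lower bounds have been obtained in other directions. Grohs et al.~\cite{GIJK} treat networks of restricted depth and explicit target functions. Schaeffer~\cite{Sch} bounds the cost of representing the nonlinearity in operator learning. To our knowledge, the dependence of the network size on the set $K$ has not been determined before.

\subsection{Gaussian channels and the method of proof}

For $f=0$ the appearance of $C$ has classical antecedents. The solution is then an expectation with respect to the output of the channel, and the relevant sample sizes are those of channel resolvability (Han \& Verd\'u~\cite{HV}) and of importance sampling (Chatterjee \& Diaconis~\cite{CD}). Heat-kernel features combined with importance sampling are used in~\cite{GFSY}. Likelihood ratios also underlie the stochastic mesh of Broadie \& Glasserman~\cite{BG}. The difficulty for $f\ne0$ is that Duhamel's formula contains heat kernels of arbitrarily small variance. Likelihood ratios between such kernels are far too large, and they occur at every level of a nested computation.

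Our proof has four steps. First, a moving frame turns the evaluation point $x$ into a constant drift $x/T$, which spreads its effect over the whole time interval. Second, we sample the MLP tree from a mixture of all these drifts under a capacity-achieving prior. This mixture is the stochastic localization process of Eldan~\cite{Eld}, in the form given in~\cite{EM}. The values of $g$ thereby become constants, and the likelihood ratios along a branch telescope, so that their cost is paid once rather than once per level. Third, we analyze the estimator in $L^p$ with $p<2$ and bound the relevant moment in terms of $C$ by a convexity theorem of Chen~\cite{Chen}. Fourth, we represent a median of such estimators by a ResNet, using the accumulator idea of~\cite{MS}. The lower bound combines the same moment estimate with Feinstein's coding argument~\cite{Fei}.

\section{A calculus of residual networks}\label{sec:calc}

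We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_p$ for the $L^p$-norm of a random variable, and $v_+=\max\{v,0\}$ for the ReLU function. We call an activation $a\in C^1(\R,\R)$ \emph{sigmoidal} if it has finite and distinct limits at $\pm\infty$. For $b\in\N$, a \emph{$b$-bit number} is a multiple of $2^{-b}$ in $[-2^b,2^b]$.

\begin{definition}[FNNs and ResNets, cf.~\cite{BS,MS}]
A feedforward network (FNN) $\theta$ with architecture $(l_0,\dots,l_k)$ consists of affine maps $\R^{l_{j-1}}\to\R^{l_j}$, $1\le j\le k$, and has $\sum_jl_j(l_{j-1}+1)$ parameters. Its realization $\mathcal R_a\theta$ composes these maps and applies $a$ componentwise between consecutive ones. A ResNet consists of blocks $(\Gamma_i,\theta_i)$, $1\le i\le n$, where $\Gamma_i\in\R^{d_i\times d_{i-1}}$ and $\theta_i$ is an FNN from $\R^{d_{i-1}}$ to $\R^{d_i}$. Its realization is the map $x_0\mapsto x_n$ given by
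\[
 x_i=\Gamma_ix_{i-1}+(\mathcal R_a\theta_i)(x_{i-1}).
\]
Its parameters are those of the $\theta_i$ together with all entries of the $\Gamma_i$.
\end{definition}

It is convenient to describe ResNets as programs.

\begin{definition}[Programs]
An \emph{instruction} on $\mathsf D$ registers is a map
\[
 \R^{\mathsf D}\ni z\longmapsto\Gamma z+h+e\,(\ip wz+w_0)_+\in\R^{\mathsf D}
\]
with constants $\Gamma\in\R^{\mathsf D\times\mathsf D}$, $h,e,w\in\R^{\mathsf D}$, and $w_0\in\R$. A \emph{program} writes its input into the first registers, sets the others to zero, executes finitely many instructions, and returns one register.
\end{definition}

One instruction can perform any affine map. It can also sort two registers, by
\begin{equation}\label{eq:swap}
 (y,z)\longmapsto\big(y-(y-z)_+,\;z+(y-z)_+\big).
\end{equation}
The following two lemmas are proved in Appendix~\ref{app:net}. The constant $c$ in them is universal.

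\begin{lemma}[Programs are ResNets]\label{lem:prog}
Let $\Phi$ be computed by a program with $\mathsf I\ge1$ instructions on $\mathsf D$ registers.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Phi$ is the realization of a ReLU ResNet with at most $c\,\mathsf I\mathsf D^2$ parameters, each of which is $0$, $1$, or a constant of the program.
\item For every sigmoidal $a$, the function $\Phi$ is a locally uniform limit of realizations of ResNets with activation $a$ and at most $c\,\mathsf I\mathsf D^2$ parameters.
\end{enumerate}
\end{lemma}

\begin{lemma}[Arithmetic]\label{lem:arith}
For every $b\in\N$ there are programs with at most $c$ registers, at most $cb^2$ instructions, and $cb$-bit constants which compute $z^2$ and $e^yz$ with error at most $2^{-b}$ for all $y\in(-\infty,b]$ and $z\in[-2^b,2^b]$.
\end{lemma}

\section{Semilinear heat equations and MLP approximations}\label{sec:mlp}

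\begin{setting}\label{set}
Let $d\in\N$, $T\in(0,\infty)$, and $L\in[1,\infty)$, and let $f\colon\R\to\R$ satisfy $\Lip(f)\le L$ and $\abs{f(0)}\le L$. Let $\cG_d$ be the set of Borel functions $g\colon\R^d\to[-1,1]$. Let $\varphi_t$ be the density of $W_t$, and put $P_th=\varphi_t*h$. For $g\in\cG_d$ let $u_g$ be the mild solution of~\eqref{eq:pde}, that is, the unique bounded Borel function with
\begin{equation}\label{eq:mild}
 u_g(t,\cdot)=P_tg+\int_0^tP_{t-s}\big[f(u_g(s,\cdot))\big]\,ds\qquad(t\in[0,T]).
\end{equation}
Let $K\subseteq\R^d$ be nonempty and compact, and put $R=\max_{x\in K}\norm x$ and $C=\Capa_T(K)$.
\end{setting}

\begin{definition}[Three measures of complexity]\label{def:compl}
Let $\eps\in(0,1]$. A function $\Phi$ is \emph{$\eps$-accurate for $g$} if $\sup_{x\in K}\abs{\Phi(x)-u_g(T,x)}\le\eps$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Par_a(K,\eps)$ is the least $P$ such that every $g\in\cG_d$ has an $\eps$-accurate ResNet with activation $a$ and at most $P$ real parameters.
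\item $\Bit(K,\eps)$ is the least product $bP$ such that every $g\in\cG_d$ has an $\eps$-accurate ReLU ResNet with at most $P$ parameters, all of which are $b$-bit numbers.
\item $\Ev(K,\eps)$ is the least $n$ such that some randomized algorithm, for every $g\in\cG_d$, evaluates $g$ at no more than $n$ points and returns an $\eps$-accurate function with probability at least $3/4$. The algorithm knows $d,T,f,K,\eps$, may choose its points adaptively, and need not return a network.
\end{enumerate}
\end{definition}

\subsection{Three quantitative inputs}

The following lemmas are stated in Setting~\ref{set} and proved in Appendix~\ref{app:inputs}.

\begin{lemma}[PDE estimates]\label{lem:pde}
For all $g,h\in\cG_d$ we have $\abs{u_g}\le e^{2LT}$,
\[
 \abs{u_g(T,\cdot)-u_h(T,\cdot)}\le e^{LT}P_T\abs{g-h},\qquad\text{and}\qquad
 \Lip(u_g(T,\cdot))\le T^{-1/2}+4L\sqrt T\,e^{2LT}.
\]
\end{lemma}

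\begin{lemma}[Moments of the information density]\label{lem:info}
There is a probability measure $\nu$ on $K$ such that the functions $q=\nu*\varphi_T$ and $\iota(x,y)=\log\big(\varphi_T(y-x)/q(y)\big)$ satisfy $\int\E[\iota(x,x+W_T)]\,\nu(dx)=C$ and
\begin{equation}\label{eq:moment}
 \E\big[e^{s\,\iota(x,x+W_T)}\big]\le e^{s(1+s)C}\qquad(x\in K,\ s>0).
\end{equation}
\end{lemma}

\begin{lemma}[Codes of nearly full capacity]\label{lem:code}
For every $\delta\in(0,1)$ there are points $x_1,\dots,x_M\in K$ and disjoint Borel sets $A_1,\dots,A_M\subseteq\R^d$ with
\[
 \min_i\PR(x_i+W_T\in A_i)\ge1-\delta,\qquad M\ge\frac\delta2\exp\Big(C-\frac2\delta\sqrt{1+C}\Big).
\]
\end{lemma}

\subsection{A fixed-point equation with common samples}

Fix $g\in\cG_d$, write $u=u_g$, and let $\nu$ be as in Lemma~\ref{lem:info}. For $x\in K$, $t\in[0,T]$, and $y\in\R^d$ put
\[
 V_x(t,y)=u\big(T-t,\;y+(1-t/T)x\big).
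\]
Then $V_x(0,0)=u(T,x)$, while the terminal value $V_x(T,\cdot)=g$ does not depend on $x$. Let
\[
 e_x(t,y)=\exp\Big(\frac{\ip xy}T-\frac{t\norm x^2}{2T^2}\Big),\qquad Z(t,y)=\int e_\xi(t,y)\,\nu(d\xi).
\]
For $0\le t<s\le T$ define
\begin{equation}\label{eq:kernel}
 Q_{t,s}(y,dz)=\frac{Z(s,z)}{Z(t,y)}\,\varphi_{s-t}(z-y)\,dz,\qquad
 w_x(t,y;s,z)=\frac{e_x(s,z)/Z(s,z)}{e_x(t,y)/Z(t,y)}.
\end{equation}
Completing the square gives
\begin{equation}\label{eq:tilt}
 w_x(t,y;s,z)\,Q_{t,s}(y,dz)=\frac{e_x(s,z)}{e_x(t,y)}\,\varphi_{s-t}(z-y)\,dz=\varphi_{s-t}\Big(z-y-\frac{s-t}Tx\Big)dz.
\end{equation}
The second equality also shows that $Q_{t,s}(y,\cdot)$ is a probability measure. It is the law of
\begin{equation}\label{eq:sample}
 Y=y+\frac{s-t}T\,\xi+\sqrt{s-t}\;G,
\end{equation}
where $\xi$ has law $e_\xi(t,y)\nu(d\xi)/Z(t,y)$ and $G$ is an independent standard normal vector. We always sample $Q_{t,s}$ in this way. By~\eqref{eq:mild} and~\eqref{eq:tilt}, for $t<T$,
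\begin{equation}\label{eq:fp}
\begin{aligned}
 V_x(t,y)={}&\int w_x(t,y;T,z)\,g(z)\,Q_{t,T}(y,dz)\\
 &+\int_t^T\!\!\int w_x(t,y;s,z)\,f(V_x(s,z))\,Q_{t,s}(y,dz)\,ds.
\end{aligned}
\end{equation}

For $p\in(1,2)$ and $t<T$ let $H_x(t,y)=\int w_x(t,y;T,z)^p\,Q_{t,T}(y,dz)$. This is finite because $\log w_x$ is Lipschitz in $z$, and $H_x\ge1$ by Jensen's inequality. The kernels in~\eqref{eq:kernel} satisfy the Chapman--Kolmogorov equation, and the weights multiply over consecutive time intervals. Therefore
\begin{equation}\label{eq:H}
 \int w_x(t,y;s,z)^p\,H_x(s,z)\,Q_{t,s}(y,dz)=H_x(t,y)\qquad(t<s<T).
\end{equation}
Moreover, $Q_{0,T}(0,dz)=q(z)\,dz$ and $w_x(0,0;T,z)=e^{\iota(x,z)}$. Hence~\eqref{eq:moment} yields
\begin{equation}\label{eq:H0}
 H_x(0,0)^{1/p}=\Big(\E\big[e^{(p-1)\iota(x,x+W_T)}\big]\Big)^{1/p}\le e^{(p-1)C}.
\end{equation}

\subsection{The estimator and its error}

Until the end of Section~\ref{sec:repr} we fix $\alpha>1$ and $\beta>2$ with $1/\alpha+1/\beta<1$, and $c$ denotes constants which depend only on $L,\alpha,\beta$. Choose $\gamma\in(2,\beta)$ with $\gamma/(\gamma-1)<\alpha$. Then choose $p\in(1,2)$ slightly larger than $\gamma/(\gamma-1)$, so that
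\begin{equation}\label{eq:p}
 p':=\frac p{p-1}<\gamma<\beta,\qquad(p-1)\gamma<\alpha.
\end{equation}
Let $\rho=2^{-i}$ and $m=2^{\lceil(i+1)p'\rceil}$, where $i\in\N$ is fixed so large that
\begin{equation}\label{eq:m}
 m^{-1/p'}\le\rho/2,\qquad\rho^{-1}\le m,\qquad4m\le\rho^{-\gamma}.
\end{equation}

Each level of the estimator uses its own surrogate for $f$. Let $B$ be the least power of two with $B\ge e^{2LT}$. For $l\in\N_0$ take the grid of mesh $B\rho^l$ on $[-B,B]$, and round the values of $f$ on it to nearest multiples of $B\rho^l$. Let $f_l$ interpolate these values linearly and be constant on each side of $[-B,B]$. Then $f_l$ has integer slopes and at most $3m^l$ knots, and
\begin{equation}\label{eq:fl}
 \Lip(f_l)\le2L,\qquad\abs{f_l}\le3LB,\qquad\sup_{[-B,B]}\abs{f_l-f}\le LB\rho^l.
\end{equation}
We set $f_{-1}=0$.

For $t\in[0,T)$ and $y\in\R^d$ define random functions of $x$ by $U_{-1}=U_0=0$ and, for $n\in\N$,
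\begin{equation}\label{eq:U}
\begin{aligned}
 U_n(t,y;x)={}&\frac1{m^n}\sum_{j=1}^{m^n}w_x(t,y;T,Y_j)\,g(Y_j)\\
 &+\sum_{l=0}^{n-1}\frac1{m^{n-l}}\sum_{j=1}^{m^{n-l}}\mathbf 1_{\{S_{l,j}<T\}}\,e^{S_{l,j}-t}\,w_x(t,y;S_{l,j},Y_{l,j})\\
 &\qquad\times\Big[f_l\big(U_l^{l,j}(S_{l,j},Y_{l,j};x)\big)-f_{l-1}\big(U_{l-1}^{l,j}(S_{l,j},Y_{l,j};x)\big)\Big].
\end{aligned}
\end{equation}
Here $Y_j$ has law $Q_{t,T}(y,\cdot)$, and $S_{l,j}-t$ is exponentially distributed with mean one. Given $S_{l,j}<T$, the point $Y_{l,j}$ has law $Q_{t,S_{l,j}}(y,\cdot)$. The two inner estimators are generated from $(S_{l,j},Y_{l,j})$ by the same rule with fresh randomness, and different summands are independent. None of the sampled times and points depends on $x$ or $g$.

\begin{proposition}[MLP error bound]\label{prop:mlp}
Let $\kappa=(54L/\rho)^2$. For all $n\in\N_0$ and $x\in K$,
\[
 \norm{U_n(0,0;x)-u(T,x)}_p\le8B\,e^{\kappa T}\,e^{(p-1)C}\rho^n.
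\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mlp}]
Fix $x$ and omit it from the notation. For $l\ge-1$ put
\[
 E_l(t,y)=8B\rho^le^{\kappa(T-t)}H(t,y)^{1/p}.
\]
By~\eqref{eq:H0} it suffices to prove that $\norm{U_n(t,y)-V(t,y)}_p\le E_n(t,y)$ for all $t<T$ and $y$. For $n=0$ this follows from $\abs V\le B$. Let $n\ge1$, and assume the claim at all lower levels.

For $-1\le l<n$ let $\Delta_l(s,z)=f_l(U_l(s,z))-f(V(s,z))$. Then
\[
 \norm{\Delta_l(s,z)}_p\le3LE_l(s,z).
\]
For $l\ge0$ this follows from~\eqref{eq:fl} and the induction hypothesis, and for $l=-1$ from $\abs{f(V)}\le2LB$. Let $(S,Y)$ be sampled from $(t,y)$ as in~\eqref{eq:U}, and put
\[
 X_l=\mathbf 1_{\{S<T\}}\,e^{S-t}\,w(t,y;S,Y)\,\Delta_l(S,Y).
\]
Conditioning on $(S,Y)$ and using~\eqref{eq:H}, we obtain
\[
 \E\abs{X_l}^p\le(24LB\rho^l)^p\,H(t,y)\int_t^Te^{(p-1)(s-t)}e^{p\kappa(T-s)}\,ds\le\frac{(3LE_l(t,y))^p}{p\kappa-p+1}.
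\]
Since $p\kappa-p+1\ge\kappa\ge1$ and $p<2$, this gives
\begin{equation}\label{eq:X}
 \norm{X_l}_p\le3L\kappa^{-1/2}E_l(t,y).
\end{equation}

A summand of level $l$ in~\eqref{eq:U} is the difference of a copy of $X_l$ and a copy of $X_{l-1}$. Its $L^p$-norm is therefore at most $6L\kappa^{-1/2}E_{l-1}(t,y)$. The expectations telescope, so~\eqref{eq:fp} shows that $\E[U_n(t,y)]-V(t,y)=\E[X_{n-1}]$.

The inequality of von Bahr \& Esseen~\cite{vBE} states that $\E\abs{\sum_j\zeta_j}^p\le2\sum_j\E\abs{\zeta_j}^p$ for independent centered $\zeta_j$ and $p\in[1,2]$. Hence the average of $k$ independent copies of a random variable $\zeta$ differs from $\E\zeta$ by at most $4k^{-1/p'}\norm\zeta_p$ in $L^p$. We apply this to each average in~\eqref{eq:U}. Since $m^{-(n-l)/p'}E_{l-1}\le2^{-(n-l)}E_{n-1}$ by~\eqref{eq:m}, we find, at the point $(t,y)$,
\begin{align*}
 \norm{U_n-V}_p
 &\le4m^{-n/p'}H^{1/p}+3L\kappa^{-1/2}E_{n-1}+24L\kappa^{-1/2}\sum_{l=0}^{n-1}m^{-(n-l)/p'}E_{l-1}\\
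 &\le\tfrac12E_n+27L\kappa^{-1/2}E_{n-1}=E_n.
\end{align*}
This completes the induction.
\end{proof}

\section{ResNet representation of MLP estimators}\label{sec:repr}

\subsection{The size of the recursion}

Expand~\eqref{eq:U} completely, counting also the summands which vanish because $S_{l,j}\ge T$. Give cost $1$ to each summand containing $g$, and cost $m^l$ to each summand of level $l$. The latter cost accounts for the knots of $f_l$ and $f_{l-1}$.

\begin{lemma}[Cost recursion]\label{lem:cost}
The total cost $s_n$ of $U_n$, including all inner estimators, is at most $(4m)^n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
We have $s_{-1}=s_0=0$ and $s_n=m^n+\sum_{l=0}^{n-1}m^{n-l}(m^l+s_l+s_{l-1})$. By induction,
\[
 m^{-n}s_n\le1+n+2\sum_{l=0}^{n-1}m^{-l}s_l\le1+n+\tfrac23(4^n-1)\le4^n.\qedhere
\]
\end{proof}

Let $\eps\in(0,1]$, let $n\in\N$ be minimal with $8Be^{\kappa T+(p-1)C}\rho^n\le\eps/64$, and put
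\[
 N=(4m)^n,\qquad\lambda=\log(2+d+R+1/T),\qquad\ell=\lambda+\log N.
\]
By~\eqref{eq:m} we have $\rho^{-n}\le N\le\rho^{-\gamma n}$. Consequently,
\begin{equation}\label{eq:N}
 N\le c\,e^{cT}e^{(p-1)\gamma C}\eps^{-\gamma},\qquad
 \max\{1,n,T,\log B,\log(1/\eps)\}\le\ell.
\end{equation}

\subsection{Uniform approximation by a median of MLP samples}

\begin{proposition}[Representation]\label{prop:repr}
For every $g\in\cG_d$ there is a random program which is $\frac34\eps$-accurate for $g$ with probability at least $3/4$. It has at most $cdN\ell^6$ instructions, at most $cd\ell^2$ registers, and $\lceil c\ell^2\rceil$-bit constants. It depends on $g$ only through the values of $g$ at no more than $cdN\ell^2$ random points, which are sampled without knowledge of $g$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:repr}]
Let $b=\lceil c_1\ell^2\rceil$, where $c_1=c_1(L,\alpha,\beta)$ is large. The constants in the error estimates below do not depend on $c_1$.

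\smallskip
\emph{Step 1: Good events.}
Generate one sample of $U_n(0,0;\cdot)$. By Lemma~\ref{lem:cost} it has at most $N$ summands in total. Consider a summand which leads from $(t,y)$ to $(S,Y)$, where $S=T$ if it contains $g$ and $S<T$ otherwise. Apart from its averaging factor, it has the form $e^{\chi(x)}z(x)$. Here $z(x)$ is either $g(Y)$ or the square bracket in~\eqref{eq:U}, and
\[
 \chi(x)=\chi_0+\ip{\chi_1}x-\chi_2\norm x^2,\qquad\chi_1=\frac{Y-y}T,\qquad\chi_2=\frac{S-t}{2T^2}.
\]
The constant $\chi_0$ equals $\log(Z(t,y)/Z(S,Y))$, plus $S-t$ if $S<T$. The quotient $Z(S,Y)/Z(t,y)$ is an average of $\exp(\ip{\chi_1}\xi-\chi_2\norm\xi^2)$ over $\xi\in K$. Thus $\abs{\chi_0}\le T+R\norm{\chi_1}+R^2\chi_2$.

Let $\Omega_0$ be the event that all vectors $G$ used in~\eqref{eq:sample} satisfy $\norm G^2\le16Nd$. Markov's inequality and a union bound give $\PR(\Omega_0)\ge15/16$. On $\Omega_0$, all $\abs{\chi_0}$, $\norm{\chi_1}$, and $\chi_2$ are at most $e^{c\ell}$.

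For $x'\in K$ let $\Omega(x')$ be the event that $\Omega_0$ occurs, that all weights $w_{x'}$ in the sample are at most $16N$, and that $\abs{U_n(0,0;x')-u(T,x')}\le\eps/4$. Each weight has conditional mean one by~\eqref{eq:tilt}. Markov's inequality and Proposition~\ref{prop:mlp} therefore give
\begin{equation}\label{eq:good}
 \PR(\Omega(x'))\ge13/16>3/4.
\end{equation}
On $\Omega(x')$, every exponent satisfies $\chi(x')\le\Lambda:=\lceil T+\log(16N)\rceil\le c\ell$.

\smallskip
\emph{Step 2: The program for one sample.}
We take $c_1$ so large that $b\ge\Lambda$ and $2^b\ge\max\{R,6LB\}$. The input $x$ stays in its registers throughout. A preliminary program with at most $cdb^2$ instructions uses Lemma~\ref{lem:arith} to store $\norm x^2$ with error at most $d2^{-b}$.

If $\Omega_0$ fails, the program for the sample returns zero. Otherwise we round all coefficients of all $\chi$ and all values $g(Y)$ to nearest multiples of $2^{-b}$, and we evaluate~\eqref{eq:U} depth first. As in~\cite{MS}, each level has an accumulator to which its summands are added in turn. For each summand the program first computes $z$, applying $f_l$ and $f_{l-1}$ exactly with one instruction per knot. It then computes the approximate exponent $\widehat\chi$ by an affine instruction, and it applies Lemma~\ref{lem:arith} to $(\min\{\widehat\chi,\Lambda\},z)$. This is permitted because $\abs z\le6LB$ by~\eqref{eq:fl}.

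An estimator calls only estimators of lower levels, so $c(n+1)$ working registers suffice. By Lemma~\ref{lem:cost} there are at most $cNb^2$ instructions. All constants are $cb$-bit numbers.

\smallskip
\emph{Step 3: Stability.}
Assume that $\Omega(x')$ occurs, and let $x\in K$ satisfy $\norm{x-x'}\le2^{-b}$. The bounds of Step~1 show that every computed exponent satisfies $\abs{\widehat\chi(x)-\chi(x')}\le e^{c\ell}2^{-b}$. Among the estimators of level at most $k$ in the sample, let $\delta_k$ be the largest difference between the computed value at $x$ and the exact value at $x'$. Then $\delta_0=0$.

The map $v\mapsto e^{\min\{v,\Lambda\}}$ is bounded by $e^\Lambda$, is $e^\Lambda$-Lipschitz, and agrees with $e^v$ at every $\chi(x')$. Each estimator consists of at most $n+1$ averages. Hence~\eqref{eq:fl} gives
\[
 \delta_k\le(n+1)\big(4Le^\Lambda\delta_{k-1}+e^{c\ell}2^{-b}\big)\le e^{c\ell}(\delta_{k-1}+2^{-b}).
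\]
Since $n\le\ell$, it follows that $\delta_n\le e^{c\ell^2}2^{-b}$. Moreover, $\abs{u(T,x)-u(T,x')}\le e^{c\ell}2^{-b}$ by Lemma~\ref{lem:pde}. We fix $c_1$ so large that both quantities are at most $\eps/4$. Then, on $\Omega(x')$, the program has error at most $3\eps/4$ at all $x\in K$ with $\norm{x-x'}\le2^{-b}$.

\smallskip
\emph{Step 4: The median.}
Let $K'\subseteq K$ be a $2^{-b}$-net with $\abs{K'}\le(1+2^{b+1}R)^d$, and let $J$ be the least odd integer with $J\ge8\log(4\abs{K'})$. Then $J\le cdb$. Generate $J$ independent samples. By~\eqref{eq:good} and Hoeffding's inequality, the probability that $\Omega(x')$ occurs for fewer than half of them is at most $e^{-J/8}$. With probability at least $3/4$, a majority of the samples is therefore good at every $x'\in K'$. In this case the median of the $J$ outputs is $\frac34\eps$-accurate by Step~3.

The final program runs the preliminary program once. It then runs the $J$ sample programs one after another, reusing the working registers and storing the $J$ outputs. It sorts these outputs by Batcher's network~\cite{Bat}, which uses $O(J\log^2J)$ comparisons~\eqref{eq:swap}, and returns the middle one. There are at most $cdb$ registers, at most $c(db^2+JNb^2+J\log^2J)\le cdNb^3$ instructions, and at most $JN$ values of $g$. Since $b\le c\ell^2$, the stated bounds follow.
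\end{proof}

\section{Lower bounds from Gaussian channel codes}\label{sec:lower}

All our lower bounds rest on the following counting argument.

\begin{lemma}[Sign patterns]\label{lem:count}
Assume Setting~\ref{set}. Let $x_1,\dots,x_M\in K$, $\tau\in\R$, and $\eps\in(0,1]$. Assume that for at least half of all $\sigma\in\{-1,1\}^M$ there is $g_\sigma\in\cG_d$ with
\[
 \sigma_i\big(u_{g_\sigma}(T,x_i)-\tau\big)>\eps\qquad(1\le i\le M).
\]
Then, with a universal constant $c$, we have $M\le c\Bit(K,\eps)$, and $M\le c\Par_a(K,\eps)^4$ if $a$ is ReLU, the logistic function, or $\tanh$. If the $g_\sigma$ take only the values $\pm1$, then also $M\le\Ev(K,\eps)+2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
If $\Phi$ is $\eps$-accurate for $g_\sigma$, then the signs of the numbers $\Phi(x_i)-\tau$ recover $\sigma$. So at least $2^{M-1}$ sign patterns must be realized.

The shape of a ResNet is the list of the architectures of its branches. If there are at most $P$ parameters, then the entries of these architectures sum to at most $P$, so there are at most $3^P$ shapes. Hence there are at most $3^P(2\cdot4^b+1)^P\le2^{6bP}$ such ResNets with $b$-bit parameters. This gives $M-1\le6\Bit(K,\eps)$.

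For real parameters we use the bound of Karpinski \& Macintyre~\cite{KM} in the form of~\cite[Theorem~8.14]{AB}. It implies that a family of classifiers with $k$ real parameters, computed by at most $t$ arithmetic operations, comparisons, and exponentials, has VC dimension $O(t^2k^2)$. For each shape the VC dimension is thus at most $v:=\lceil cP^4\rceil\ge P$. If $M\ge v$, Sauer's lemma gives $2^{M-1}\le3^P(eM/v)^v$, and therefore $M=O(v)$.

Finally, consider an algorithm with $n$ evaluations. By averaging, some value of its random seed succeeds for at least $\frac34\,2^{M-1}$ of the $g_\sigma$. With this seed and answers in $\{-1,1\}$, the algorithm has at most $2^n$ possible outputs. Hence $n\ge M-2$.
\end{proof}

\begin{proposition}[The capacity is a lower bound]\label{prop:lower}
Assume Setting~\ref{set}, let $\eps\in(0,e^{-LT}/4]$, and let $a$ be ReLU, the logistic function, or $\tanh$. Then there is $c\in(0,\infty)$, depending only on $L$ and $T$, such that
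\[
 \min\big\{\Bit(K,\eps),\ \Ev(K,\eps)+1,\ \Par_a(K,\eps)^4\big\}\ge\exp\big(C-c\sqrt{1+C}\big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The constant initial values $\pm1$ produce solutions $y_{\pm1}$ of $y'=f(y)$, and $y_1(T)-y_{-1}(T)\ge2e^{-LT}$ by Gr\"onwall's inequality. Let $\tau$ be the midpoint of these two values. Apply Lemma~\ref{lem:code} with $\delta=e^{-2LT}/4$. For $\sigma\in\{-1,1\}^M$ let $g_\sigma$ equal $\sigma_i$ on $A_i$ and $1$ outside $\bigcup_iA_i$. Lemma~\ref{lem:pde} gives
\[
 \abs{u_{g_\sigma}(T,x_i)-y_{\sigma_i}(T)}\le e^{LT}\big(P_T\abs{g_\sigma-\sigma_i}\big)(x_i)\le2\delta e^{LT}=\tfrac12e^{-LT}.
\]
Hence $\sigma_i(u_{g_\sigma}(T,x_i)-\tau)\ge\frac12e^{-LT}>\eps$. The claim follows from Lemma~\ref{lem:count} and the bound for $M$ in Lemma~\ref{lem:code}.
\end{proof}

\begin{proposition}[Necessary exponents]\label{prop:exp}
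Let $f=0$, $T=1$, and $\alpha,\beta,c\in(0,\infty)$. Assume that
\begin{equation}\label{eq:hyp}
 \Bit(K,\eps)\le c\,(d+R)^c\,e^{\alpha\Capa_1(K)}\,\eps^{-\beta}
\end{equation}
for all $d\in\N$, $R>0$, and $\eps\in(0,1]$, where $K=\{x\in\R^d:\norm x\le R\}$. Then $\beta\ge2$ and $1/\alpha+1/\beta\le1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Mutual information is at most the average relative entropy with respect to any fixed output law. Taking this law to be that of $W_T$ gives, for all $K$ and $T$,
\begin{equation}\label{eq:ball}
 \Capa_T(K)\le R^2/(2T).
\end{equation}
Below, $G$ is a standard normal random variable and $\sigma$ is a vector of independent uniform signs.

\smallskip
\emph{Step 1: $\beta\ge2$.}
Fix $k\ge2$, and let $d\ge k$, $R=1$, and $M=\binom dk$. Index $\sigma$ by the $k$-element sets $A\subseteq\{1,\dots,d\}$, and put
\[
 g_\sigma(y)=\frac1{2\sqrt{Md}}\sum_A\sigma_A\prod_{j\in A}\operatorname{sign}(y_j),\qquad\operatorname{sign}(0):=1.
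\]
By Hoeffding's inequality and a union bound over the $2^d$ orthants, $g_\sigma\in\cG_d$ with probability at least $1-2^{d+1}e^{-2d}\ge1/2$. Let $x_A=k^{-1/2}\mathbf 1_A\in K$ and $\mu=\E[\operatorname{sign}(k^{-1/2}+G)]>0$. At $x_A$, every product other than the one indexed by $A$ has mean zero. Thus $(P_1g_\sigma)(x_A)=2\eps\sigma_A$ with $\eps=\mu^k/(4\sqrt{Md})$.

Lemma~\ref{lem:count}, \eqref{eq:hyp}, and~\eqref{eq:ball} now give $M=O\big(d^c(Md)^{\beta/2}\big)$ as $d\to\infty$. Hence $k\le c+(k+1)\beta/2$. Letting $k\to\infty$ proves $\beta\ge2$.

\smallskip
\emph{Step 2: $1/\alpha+1/\beta\le1$.}
By Step~1 we may assume that $\alpha<2\le\beta$. Then $s:=\alpha/(\alpha+\beta)<1/2$. Fix $\eta\in(0,1/20)$, let $t$ be large, and put
\[
 M=\big\lfloor e^{(1-2\eta)^2t^2/2}\big\rfloor,\qquad d=\lceil2t^2/\eta^2\rceil,\qquad R=(1-s)t,\qquad\eps=\tfrac1{24}e^{-(st+1)^2/2}.
\]
Hoeffding's inequality for random vectors in $\{\pm d^{-1/2}\}^d$ provides unit vectors $v_1,\dots,v_M$ with $\abs{\ip{v_i}{v_j}}\le\eta$ for $i\ne j$. Let $x_i=Rv_i$, and define disjoint sets and transition probabilities by
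\[
 A_j=\{y:\ip{v_j}y>t\text{ and }\ip{v_i}y\le t\text{ for all }i\ne j\},\qquad\pi_{ij}=\PR(x_i+W_1\in A_j).
\]
For $j\ne i$ we have $\pi_{ij}\le\PR(G>(1-\eta)t)\le1/M$.

Conditionally on any value of $\ip{v_i}{x_i+W_1}$ in $(t,t+1]$, each $\ip{v_j}{x_i+W_1}$ with $j\ne i$ is normal with mean at most $\eta(t+1)$ and variance at most one. Since $Me^{-(t-\eta(t+1))^2/2}\to0$, we obtain for large $t$
\[
 \pi_{ii}\ge\tfrac12\PR(st<G\le st+1)\ge4\eps.
\]
Let $g_\sigma=\sum_j\sigma_j\mathbf 1_{A_j}$, so that $(P_1g_\sigma)(x_i)=\sum_j\sigma_j\pi_{ij}$. Hoeffding's inequality gives
\[
 \PR\Big(\max_i\Big|\sum_{j\ne i}\sigma_j\pi_{ij}\Big|>2\eps\Big)\le2Me^{-2\eps^2M}.
\]
This tends to zero, because $s^2<1/4<(1-2\eta)^2/2$ makes $\eps^2M$ grow exponentially in $t^2$. So Lemma~\ref{lem:count} applies with $\tau=0$.

We combine its conclusion with~\eqref{eq:hyp} and~\eqref{eq:ball}, take logarithms, divide by $t^2/2$, and let $t\to\infty$. This yields
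\[
 (1-2\eta)^2\le\alpha(1-s)^2+\beta s^2=\frac{\alpha\beta}{\alpha+\beta}.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Main theorem}\label{sec:main}

\begin{theorem}[Capacity law for semilinear heat equations]\label{thm:main}
Assume Setting~\ref{set}, and let $\Par_a$, $\Bit$, and $\Ev$ be as in Definition~\ref{def:compl}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\alpha>1$ and $\beta>2$ satisfy $1/\alpha+1/\beta<1$, and let $a$ be ReLU or sigmoidal. Then there is $c\in(0,\infty)$, depending only on $L,\alpha,\beta$, such that for all $\eps\in(0,1]$
\[
 \max\big\{\Bit(K,\eps),\Ev(K,\eps),\Par_a(K,\eps)\big\}\le c\,e^{cT}d^3\log^{12}\!\big(2+d+R+\tfrac1T\big)\,e^{\alpha C}\eps^{-\beta}.
\]
\item Let $a$ be ReLU, the logistic function, or $\tanh$. Then there is $c\in(0,\infty)$, depending only on $L$ and $T$, such that for all $\eps\in(0,e^{-LT}/4]$
\[
 \min\big\{\Bit(K,\eps),\ \Ev(K,\eps)+1,\ \Par_a(K,\eps)^4\big\}\ge\exp\big(C-c\sqrt{1+C}\big).
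\]
\item If $\alpha,\beta>0$ satisfy $\beta<2$ or $1/\alpha+1/\beta>1$, then the bound for $\Bit$ in~\textup{(i)} fails for $f=0$, $T=1$, and Euclidean balls. It still fails if the prefactor is replaced by any polynomial in $d$ and $R$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts~(ii) and~(iii) are Propositions~\ref{prop:lower} and~\ref{prop:exp}. For part~(i), Proposition~\ref{prop:repr} gives $\Ev(K,\eps)\le cdN\ell^2$. For each $g\in\cG_d$ select a realization of the random program which is $\frac34\eps$-accurate. By Lemma~\ref{lem:prog}(i) it is a ReLU ResNet with at most $cd^3N\ell^{10}$ parameters, all of which are $\lceil c\ell^2\rceil$-bit numbers. By Lemma~\ref{lem:prog}(ii), a ResNet with any given sigmoidal activation and at most $cd^3N\ell^{10}$ parameters is within $\eps/4$ of it on $K$. All three quantities are therefore at most $cd^3N\ell^{12}$.

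By~\eqref{eq:p} there is $\xi>0$ with $(1+\xi)\gamma\le\beta$ and $(1+\xi)(p-1)\gamma\le\alpha$. Since $\ell\le2\lambda\log N$, the estimate~\eqref{eq:N} gives
\[
 N\ell^{12}\le c\,\lambda^{12}N^{1+\xi}\le c\,\lambda^{12}e^{cT}e^{\alpha C}\eps^{-\beta}.\qedhere
\]
\end{proof}

\section{Consequences and examples}\label{sec:cons}

We use three standard facts about~\eqref{eq:cap}. Capacity is monotone in $K$ and invariant under translations. It is additive over Cartesian products. Finally, for a universal $c_0>0$,
\begin{equation}\label{eq:interval}
 c_0\min\{r^2/T,1\}\le\Capa_T([0,r])\le\tfrac12\log\big(1+r^2/(4T)\big).
\end{equation}
The lower bound is Pinsker's inequality for the uniform input on $\{0,r\}$. The upper bound holds because an input in $[0,r]$ has variance at most $r^2/4$. This scalar capacity is studied by Smith~\cite{Smi}.

\begin{corollary}[When the curse is overcome]\label{cor:iff}
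Fix $T$ and $f$ as in Setting~\ref{set}, and let $a$ be ReLU, the logistic function, or $\tanh$. Let $K_d\subseteq\R^d$, $d\in\N$, be nonempty compact sets for which $\max_{x\in K_d}\norm x$ grows at most polynomially. Then there is $\eta\in(0,\infty)$ with
\[
 \Par_a(K_d,\eps)\le\eta\,d^\eta\eps^{-\eta}\qquad(d\in\N,\ \eps\in(0,1])
\]
if and only if $\Capa_T(K_d)=O(\log d)$ as $d\to\infty$. The same holds for $\Bit$ and $\Ev$. For centered balls of radius $R_d$ the condition reads $R_d^2=O(\log d)$. For boxes $\prod_{j=1}^d[0,r_j]$ with $r_j\in(0,1]$ it reads $\sum_{j=1}^dr_j^2=O(\log d)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The equivalence follows from Theorem~\ref{thm:main}(i) and~(ii). The statement on boxes follows from additivity and~\eqref{eq:interval}. A ball of radius $R$ contains a cube of side $2R/\sqrt d$, so its capacity is at least $c_0\min\{4R^2/T,d\}$. By~\eqref{eq:ball} it is at most $R^2/(2T)$.
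\end{proof}

In particular, on balls of fixed radius, $C_\xi d^{3+\xi}\eps^{-(2+\xi)}$ parameters suffice for every $g\in\cG_d$ and every $\xi>0$. For comparison, \cite{MS} obtains $C_\xi d^{4+\xi}\eps^{-(3+\xi)}$ for ridge sums and $L^2$-errors, on the larger set $[0,1]^d$.

\begin{corollary}[The exact rate on the cube]\label{cor:cube}
Fix $T$, $L$, and $f$ as in Setting~\ref{set}. Let $\eps_d\in(0,e^{-LT}/4]$ satisfy $\log(1/\eps_d)=o(d)$. Then
\[
 \lim_{d\to\infty}\Bit([0,1]^d,\eps_d)^{1/d}=\lim_{d\to\infty}\Ev([0,1]^d,\eps_d)^{1/d}=e^{\Capa_T([0,1])}\in\Big(1,\sqrt{1+\tfrac1{4T}}\,\Big].
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
By additivity, $C=d\Capa_T([0,1])$. Theorem~\ref{thm:main}(ii) gives the lower bound. For the upper bound, apply Theorem~\ref{thm:main}(i) with any $\alpha>1$ and a sufficiently large $\beta$, and let $\alpha\downarrow1$. The range of the limit follows from~\eqref{eq:interval}.
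\end{proof}

The explicit dependence on $T$ in Theorem~\ref{thm:main}(i) also describes long times. For the Allen--Cahn equation the exponent decreases until $T$ is of order $\sqrt d$, and it stays of order $\sqrt d$ afterwards.

\begin{corollary}[The Allen--Cahn equation]\label{cor:ac}
Let $f(v)=v-v^3$ for $\abs v\le1$ and $f(v)=0$ otherwise. There is a universal $c\in(0,\infty)$ such that for all $d\ge c$ and all $T\ge1$
\[
 \frac1c\Big(\frac dT+\sqrt d\Big)\le\log\Bit\big([0,1]^d,\tfrac1{10}\big)\le c\Big(\frac dT+\sqrt d\Big).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:ac}]
Here $L=2$. By comparison, all solutions with $g\in\cG_d$ stay in $[-1,1]$, so they also solve the untruncated equation. For the upper bound let $T'=\min\{T,\sqrt d\}$. Apply Theorem~\ref{thm:main}(i) with horizon $T'$ to the initial value $u_g(T-T',\cdot)\in\cG_d$, and use $\Capa_{T'}([0,1]^d)\le d/(8T')$.

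For the lower bound, a greedy choice and Hoeffding's inequality provide at least $e^{d/8}$ vertices $x_i$ of the cube, any two of which differ in at least $d/4$ coordinates.

Suppose first that $T\le\sqrt d/12$. Take $M=\lfloor\frac14e^{d/(32T)-2T}\rfloor$ of these vertices, and let $g_\sigma=\sigma_i$ on the Voronoi cell of $x_i$, with ties broken by the index. The probability that $x_i+W_T$ lies outside this cell is at most $Me^{-d/(32T)}$. Since $\pm1$ are solutions, Lemma~\ref{lem:pde} gives $\abs{u_{g_\sigma}(T,x_i)-\sigma_i}\le1/2$. Lemma~\ref{lem:count} with $\tau=0$ proves the claim, because $d/(32T)-2T\ge d/(64T)$ and $d/T\ge12\sqrt d$.

Suppose now that $T>\sqrt d/12$, so that $d/T<12\sqrt d$. We superpose fronts in the manner of Hamel \& Nadirashvili~\cite{HN}. Take $M=\lfloor\frac14e^{\sqrt d/4}\rfloor$ of the vertices, and let $v_i=(2x_i-(1,\dots,1))/\sqrt d$. Direct differentiation shows that
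\[
 \psi_i(t,x)=\Big(1+\exp\big(-\ip{v_i}{x-x_i}-\tfrac32(t-T)\big)\Big)^{-1}
\]
solves $\partial_t\psi=\frac12\Delta\psi+\psi-\psi^3$. Sums of these functions are supersolutions, because $(\sum\psi_i)^3\ge\sum\psi_i^3$. Let $g_\sigma=\max_{i:\sigma_i=1}\psi_i(0,\cdot)$, where the empty maximum is zero. The comparison principle gives
\[
 \max_{i:\sigma_i=1}\psi_i\le u_{g_\sigma}\le\sum_{i:\sigma_i=1}\psi_i.
\]
We have $\psi_i(T,x_i)=1/2$ and $\psi_i(T,x_j)\le e^{-\sqrt d/4}$ for $j\ne i$. Thus $u_{g_\sigma}(T,x_j)\ge1/2$ if $\sigma_j=1$, and $u_{g_\sigma}(T,x_j)\le1/4$ otherwise. Lemma~\ref{lem:count} with $\tau=3/8$ completes the proof.
\end{proof}

\begin{remark}[Smooth initial values]
The lower bounds for networks are not caused by discontinuities of $g$. Fix $s>0$. In the proof of Proposition~\ref{prop:lower}, take the code for the time $T+s$ and replace $g_\sigma$ by $P_sg_\sigma$. Since $P_T\abs{P_sg_\sigma-\sigma_i}\le P_{T+s}\abs{g_\sigma-\sigma_i}$, the argument is unchanged. Hence the bounds for $\Bit$ and $\Par_a$ hold, with $\Capa_{T+s}(K)$ in place of $C$, already for smooth initial values with Lipschitz constant at most $s^{-1/2}$.
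\end{remark}

\section{Conclusion}

For arbitrary bounded initial values and a globally Lipschitz, gradient-independent nonlinearity, the cost of approximating the solution of~\eqref{eq:pde} uniformly on $K$ at a fixed small accuracy has exponential order $\Capa_T(K)$, up to factors polynomial in $d$ and $\log(2+R)$. This holds both for the bit size of ResNets and for the number of evaluations of the initial value. The nonlinearity does not affect this order. For networks with unrestricted real parameters we have determined the exponent up to a factor of four, which suffices to decide when the curse of dimensionality is overcome. We have not treated the boundary of the exponent region, the corresponding law for $L^2$-errors, or gradient-dependent nonlinearities.

\appendix

\section{Proofs of the quantitative inputs}\label{app:inputs}

\begin{proof}[Proof of Lemma~\ref{lem:pde}]
Since $\abs{f(v)}\le L(1+\abs v)$, Gr\"onwall's inequality and~\eqref{eq:mild} give $\abs{u_g(t,\cdot)}\le2e^{Lt}-1\le e^{2Lt}$. The bounded function $\omega=\abs{u_g-u_h}$ satisfies
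\[
 \omega(t,\cdot)\le P_t\abs{g-h}+L\int_0^tP_{t-s}\,\omega(s,\cdot)\,ds.
\]
Iterating this inequality and using the semigroup property gives $\omega(t,\cdot)\le e^{Lt}P_t\abs{g-h}$. The last assertion follows from~\eqref{eq:mild}, the estimate $\Lip(P_t\phi)\le t^{-1/2}\sup\abs\phi$, and $\abs{f(u_g)}\le2Le^{2LT}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
The first part is the classical optimality condition for capacity, see Kemperman~\cite{Kem}. Write $\varphi^x=\varphi_T(\cdot-x)$. For a probability measure $\mu$ on $K$ put $q_\mu=\mu*\varphi_T$. The mutual information of this input is
\[
 I(\mu)=\int\KL(\varphi^x\,\|\,q_\mu)\,\mu(dx)=-\int q_\mu\log q_\mu\,dy-\frac d2\log(2\pi eT).
\]
All $q_\mu$ lie between two fixed Gaussian functions. By dominated convergence $I$ is weakly continuous, so it attains its maximum $C$ at some $\nu$.

Fix $x\in K$, and let $\mu=(1-h)\nu+h\delta_x$ with $h\in(0,1)$. Since $\int\KL(\varphi^\xi\|q_\mu)\,\nu(d\xi)=C+\KL(q\|q_\mu)\ge C$, we have
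\[
 C\ge I(\mu)\ge(1-h)C+h\KL(\varphi^x\,\|\,q_\mu).
\]
Thus $\KL(\varphi^x\|q_\mu)\le C$, and letting $h\to0$ gives $\E[\iota(x,x+W_T)]=\KL(\varphi^x\|q)\le C$.

Let $G$ be a standard normal vector in $\R^d$. Chen~\cite[Theorem~1]{Chen} proves the following. If $F\colon\R^d\to\R$ is convex and $\E[e^{rF(G)}]<\infty$ for all $r>0$, then the function $\phi(r)=r^{-1}\log\E[e^{rF(G)}]$, with $\phi(0)=\E[F(G)]$, is convex on $\R$. We apply this to the convex Lipschitz function
\[
 F(z)=-\iota(x,x+\sqrt Tz)=\log\int\exp\Big(\frac{\ip{\xi-x}z}{\sqrt T}-\frac{\norm{\xi-x}^2}{2T}\Big)\nu(d\xi).
\]
Here $\phi(1)=0$ and $\phi(0)\ge-C$. For $s>0$, convexity gives $(1+s)\phi(0)\le s\phi(1)+\phi(-s)$. Therefore
\[
 \log\E\big[e^{s\,\iota(x,x+W_T)}\big]=-s\,\phi(-s)\le s(1+s)C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $X$ have law $\nu$ and be independent of $W$, and put $\zeta=\iota(X,X+W_T)-C$. By Lemma~\ref{lem:info}, $\E\zeta=0$ and $\E e^{s\zeta}\le e^{s^2C}$ for $s>0$. Using $v_+\le e^{sv}/(es)$ with $s=(1+C)^{-1/2}$, we obtain
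\[
 \E[(-\zeta)_+]=\E[\zeta_+]\le\sqrt{1+C}.
\]
For $t=C-\frac2\delta\sqrt{1+C}$, Markov's inequality thus gives $\PR(\iota(X,X+W_T)>t)\ge1-\delta/2$.

We now follow Feinstein~\cite{Fei}. The sets $E_x=\{y:\iota(x,y)>t\}$ satisfy $\int_{E_x}q\le e^{-t}$. For as long as possible, choose $x_i\in K$ such that $A_i:=E_{x_i}\setminus\bigcup_{j<i}A_j$ satisfies $\PR(x_i+W_T\in A_i)\ge1-\delta$. If this never stops, there is nothing to prove. If it stops after $M$ steps, let $A=\bigcup_{i\le M}A_i$. Then $\PR(x+W_T\in E_x\setminus A)<1-\delta$ for all $x\in K$, and hence
\[
 1-\frac\delta2\le\PR(X+W_T\in E_X)\le1-\delta+\int_Aq\le1-\delta+Me^{-t}.
\]
This gives $M\ge\delta e^t/2$.
\end{proof}

\section{Proofs of the network lemmas}\label{app:net}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
An instruction is a residual block with shortcut $\Gamma$ and a branch of architecture $(\mathsf D,1,\mathsf D)$. It has $\mathsf D^2+3\mathsf D+1$ parameters. Two further linear blocks perform the input and the output. This proves~(i).

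Emulations of ReLU of the kind needed for~(ii) appear in Zhang et al.~\cite{ZLZ}. We give a direct argument. Let $\widetilde a$ be the affine image of $a$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Since $a$ is not affine, there are $r_0,r_1$ with $a'(r_0)\ne a'(r_1)$. Put $y_k(v)=r_0+(r_1-r_0)\widetilde a(kv)$, which is bounded uniformly in $k$ and $v$. Locally uniformly in $v$,
\[
 \frac{a(y_k(v)+hv)-a(y_k(v))}h\ \xrightarrow[h\to0]{}\ v\,a'(y_k(v))\ \xrightarrow[k\to\infty]{}\ a'(r_0)\,v+\big(a'(r_1)-a'(r_0)\big)v_+.
\]
The second convergence is uniform near zero because both sides are $O(\abs v)$, uniformly in $k$.

With one extra register, each instruction is therefore a locally uniform limit of two blocks with activation $a$. The first block stores $y_k(\ip wz+w_0)$ and has one neuron. The second has two neurons for the difference quotient, and its shortcut and bias supply the affine terms. Locally uniform convergence of continuous maps is preserved under finite compositions, which proves~(ii).
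\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
Let $h(v)=2v-4(v-\frac12)_+$ on $[0,1]$. Yarotsky~\cite[Proposition~2]{Yar} shows that $v-\sum_{j=1}^k4^{-j}h^{\circ j}(v)$ differs from $v^2$ by at most $4^{-k}$ on $[0,1]$. This sum needs $O(k)$ instructions and $O(1)$ registers. Taking $v=2^{-b}\abs z$ and $k=2b$ and multiplying by $4^b$, we obtain $z^2$ to accuracy $2^{-b}$ with $O(b)$ instructions. Products follow by polarization. Replacing $b$ by a fixed multiple of $b$ gives any range $2^{O(b)}$ and any accuracy $2^{-O(b)}$.

It remains to compute $e^y$ to accuracy $2^{-2b-1}$. Replacing $y$ by $\max\{y,-3b\}$ changes $e^y$ by at most $e^{-3b}\le2^{-2b-2}$. For $y\in[-3b,b]$ and $2^k\ge6b$, the numbers $y_j=(1+2^{-k}y)^{2^j}$, $0\le j\le k$, satisfy
\[
 0\le y_j\le\exp(b2^{j-k}),\qquad\abs{y_k-e^y}\le9b^2e^b2^{-k}.
\]
Compute them by $k$ successive squarings of accuracy $\eta$. As long as the error $\delta_j$ at step $j$ is at most one, we have $\delta_{j+1}\le3\max\{1,y_j\}\delta_j+\eta$. By induction, all errors are at most $k3^ke^b\eta$, provided that this quantity is at most one. It suffices to take $k$ to be a large fixed multiple of $b$, and then $\log_2(1/\eta)$ to be a larger one. The resulting program has $O(b^2)$ instructions, $O(1)$ registers, and $O(b)$-bit constants.
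\end{proof}

\end{document}
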